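# A Converse Theorem for Semi-Lyapunov Functions in Contractive Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds for stochastic approximation (SA) under a seminorm contraction are usually proved by replacing the squared seminorm with a smooth semi-Lyapunov function. We determine how much this replacement loses. Let $\Lambda(\mu)$ be the least smoothness constant of a convex function that approximates half the squared seminorm within a factor $(1+\mu)^2$. Fix a seminorm on $\mathbb R^n$ whose kernel has codimension at least two, and fix $\gamma\in[1/2,1)$. Consider the worst-case mean-square error of $N$ steps of SA over $\gamma$-contractions and martingale noise of variance level $A$, minimized over deterministic step sizes in $[0,1]$ and deterministic convex averages of the iterates. For all large $N$, we prove that this error equals
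$$\frac{A\,\Lambda(1-\gamma)}{(1-\gamma)^2N}$$
up to absolute constants. We construct a semi-Lyapunov function of optimal order and express $\Lambda$ through a martingale modulus of smoothness. For the span seminorm, the known factor $\log n/(1-\gamma)^3$ is therefore sharp. For $\ell_p$ with $1<p<2$, the known exponent $3$ improves to the sharp exponent $1+2/p$.

## 1 Introduction

Average-reward reinforcement learning leads to fixed-point equations whose operators ignore a subspace $\bar E$ and contract only in a seminorm. Zhang, Zhang and Maguluri [1] analyze SA for such equations with a *semi-Lyapunov function*. They take the smooth envelope of Chen, Maguluri, Shakkottai and Shanmugam [2] and form its infimal convolution with the indicator of $\bar E$.

Their bound involves a trade-off. The function must approximate the squared seminorm to relative accuracy of order $1-\gamma$, or the contraction is lost. It must also be smooth, because its smoothness constant multiplies the noise. For the span seminorm on $\mathbb R^n$, the result is a mean-square error of order $\log n/((1-\gamma)^3N)$. For a Euclidean norm no smoothing is needed, and the order is $1/((1-\gamma)^2N)$.

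The algorithm itself never uses this function, which raises a question.

*Is the cost of smoothing the seminorm an artifact of the proof, or does the algorithm pay it?*

We show that in the worst case the algorithm pays it, provided that the function is chosen as well as possible.

### 1.1 Contributions and Summary of Techniques

The results hold for every finite-dimensional seminorm whose kernel has codimension at least two.

- **The best semi-Lyapunov function.** We determine the smoothing cost $\Lambda(\mu)$ up to absolute constants (Proposition 1). A function of optimal order is the value function of a martingale control problem. To show that it stays close to the squared seminorm, we cut each martingale into pieces of small quadratic variation.

- **A converse to the Lyapunov bound.** For $\gamma\ge1/2$, we construct a contraction on which SA has a squared *bias* of the order of the Lyapunov bound (Theorem 2). This holds for small constant step sizes. It also holds, over long horizons, for every deterministic schedule in $[0,1]$. The operator maps the whole space into one ray. Bounded noise drives the iterate off the ray, and convexity turns these fluctuations into drift along it.

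- **Sharp rates.** We compute the worst-case error for the span seminorm and all $\ell_p$ norms, including the dependence on dimension (Corollary 2). For a fixed seminorm, the classical modulus of smoothness determines the dependence on $1-\gamma$ (Corollary 3).

### 1.2 Related Literature

**Upper bounds for contractive SA.** The generalized Moreau envelope was introduced for this purpose in [2], extended to seminorms in [1, 3], and surveyed in [4]. Smoothing a nonsmooth norm in this way costs a factor of order $1/(1-\gamma)$. Wainwright [5] obtains $\ell_\infty$ bounds by an order argument. Our upper bound is the drift argument of [1, 2], applied to a function that can be substantially smoother. Variance-reduced methods in general norms [6] use different updates and are outside our scope.

**Lower bounds and bias.** Li et al. [7] prove a sharp lower bound for discounted Q-learning through the overestimation caused by a maximum. Zhang, Huo, Chen and Xie [8] show that nonsmooth contractive SA can have bias of order $\sqrt\eta$ at step size $\eta$. Our construction uses the same convexity effect. To our knowledge, its worst-case size in a general seminorm has not been determined before.

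**Martingales and renorming.** Defining a smooth function by a supremum over martingales is Pisier's idea [9]. Srebro, Sridharan and Tewari [10] use martingale renorming to show that mirror descent is nearly optimal for online learning. Those results allow the norm to change by a constant factor, which can destroy a contraction. We need an approximation within $1+O(1-\gamma)$, and this changes the answer. For example, $\ell_2^2$ and $\ell_\infty^2$ differ by a factor $\sqrt2$ but have different exponents.

## 2 Problem Setting

Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ with kernel $\bar E$. It is a norm on $X=\mathbb R^n/\bar E$. We assume throughout that $n_X:=\dim X\ge2$. The SA scheme is
$$x^{t+1}=x^t+\eta_t\big(H(x^t)-x^t+w^t\big).\tag{2.1}$$
We use the hypotheses of [1, Assumption 4], with $\mathcal F^t$ denoting the history up to $x^t$.

**Assumption 1.**

1. $\|H(x)-H(y)\|\le\gamma\|x-y\|$ for all $x,y$, where $\gamma\in[0,1)$.
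2. $\mathbb E[w^t\mid\mathcal F^t]=0$ and $\mathbb E[\|w^t\|^2\mid\mathcal F^t]\le A+B\|x^t-x^*\|^2$.
3. The point $x^*$ satisfies $\|H(x^*)-x^*\|=0$.

An *average* is a deterministic convex combination $\bar x$ of finitely many iterates. Examples are the last iterate and the Polyak–Ruppert average. For fixed $\gamma$, $A>0$, $B\ge0$ and $D>0$, define
$$\mathcal R_N:=\inf\ \sup\ \mathbb E\|\bar x-x^*\|^2 .$$
The infimum is over deterministic $\eta_0,\dots,\eta_{N-1}\in[0,1]$ and averages of $x^0,\dots,x^N$. The supremum is over instances of Assumption 1 with $\|x^0-x^*\|\le D$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 3 The Best Semi-Lyapunov Function

### 3.1 The Smoothing Cost

**Definition 1.** For $\mu\in(0,1]$, let $\Lambda(\mu)$ be the infimum of all $L$ for which some convex differentiable $M:\mathbb R^n\to\mathbb R$ satisfies, for all $x,y$,
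$$\tfrac12\|x\|^2\le M(x)\le\tfrac{(1+\mu)^2}{2}\|x\|^2,\tag{3.1}$$
$$M(x+y)\le M(x)+\langle\nabla M(x),y\rangle+\tfrac L2\|y\|^2.\tag{3.2}$$

These are the uniform approximation and smoothness properties of [1]. In the notation of that paper, $c_uM_{\bar E}$ satisfies them with $(1+\mu)^2=c_u/c_l$ and smoothness constant $c_ul_sL$.

### 3.2 A Martingale Modulus of Smoothness

Let $\epsilon_1,\dots,\epsilon_K$ be independent uniform signs. A *tree* of depth $K$ is a sequence of vectors $d_k=d_k(\epsilon_1,\dots,\epsilon_{k-1})$, $k\le K$. Write
$$Z_k=\sum_{i\le k}\epsilon_id_i,\qquad Z=Z_K,\qquad Q=\sum_{k\le K}\|d_k\|^2 .$$
The tree has *size $s$* if $Q\le s^2$ on every path.

**Definition 2.** Let $\omega(s)$ be the supremum of $\mathbb E\|v+Z\|-1$ over all $v$ with $\|v\|=1$ and all trees of size $s$.

Restricting to depth one gives the classical modulus of smoothness $\rho(s)$ of $X$. We use two classical facts [11, §1.e]. The first is due to Nordlander and Lindenstrauss, and the second to Figiel:
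$$\rho(s)\ge\sqrt{1+s^2}-1,\qquad \frac{\rho(u)}{u^2}\le C\,\frac{\rho(s)}{s^2}\quad(0<s\le u).\tag{3.3}$$

**Lemma 1.** *The function $\omega$ is a convex increasing bijection of $[0,\infty)$. Every tree of size $s$ satisfies*

*(a) $\mathbb E\|Z\|^2\le n_Xs^2$;*

*(b) $\mathbb E\|Z\|\le2+\omega(s)$;*

*(c) $\mathbb E\|x+Z\|-\|x\|\le\omega(s)$ whenever $\|x\|\ge1$.*

**Proposition 1.** *For every $\mu\in(0,1]$,*
$$\frac{\mu}{2\,\omega^{-1}(\mu)^2}\le\Lambda(\mu)\le\Lambda(\mu/4)\le\frac{C\mu}{\omega^{-1}(\mu)^2}.$$
*The last bound is achieved, for a suitable $L$, by*
$$M(x)=\tfrac12\sup_{\text{trees}}\mathbb E\big[\|x+Z\|^2-LQ\big].\tag{3.4}$$

The proofs are in Appendix A.

## 4 Finite-Time Bounds

In this section $\mu:=1-\gamma$. The proofs are in Appendix B.

### 4.1 Upper Bounds

**Theorem 1.** *Suppose that Assumption 1 holds and $\|x^0-x^*\|\le D$. Put $L=2\Lambda(\mu/2)$, so that $L\asymp\Lambda(\mu)$.*

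*(a) If $\eta_t\equiv\eta\in(0,1]$ and $4LB\eta\le\mu$, then*
$$\mathbb E\|x^N-x^*\|^2\le3\Big(1-\frac{\mu\eta}4\Big)^ND^2+\frac{4LA\eta}{\mu}.$$

*(b) If $\eta_t=8/(\mu(t+K_0))$ with $K_0=\max\{8/\mu,\,32LB/\mu^2\}$, then for $N\ge1$,*
$$\mathbb E\|x^N-x^*\|^2\le\frac{3K_0^2D^2}{N^2}+\frac{64LA}{\mu^2N}.$$

### 4.2 Lower Bounds

Our main result shows that the noise terms in Theorem 1 cannot be improved.

**Theorem 2.** *Let $\gamma\in[1/2,1)$ and $A,D>0$. There are a $\gamma$-contraction $H$ with fixed point $x^*$, an initial point with $\|x^0-x^*\|=D$, and thresholds $\eta_*>0$ and $N_0$ with the following properties. The thresholds depend only on the seminorm, $\gamma$ and $A/D^2$.*

*(a) For every constant step size $\eta\in(0,\eta_*]$, there is martingale noise with $\|w^t\|^2\le A$ under which every average satisfies*
$$\|\mathbb E\bar x-x^*\|^2\ge c\,\frac{A\eta\,\Lambda(\mu)}{\mu}.$$

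*(b) For every $N\ge N_0$ and all deterministic $\eta_0,\dots,\eta_{N-1}\in[0,1]$, there is martingale noise with $\|w^t\|^2\le A$ under which every average of $x^0,\dots,x^N$ satisfies*
$$\|\mathbb E\bar x-x^*\|^2\ge c\,\frac{A\,\Lambda(\mu)}{\mu^2N}.$$

The operator is $H(x)=\gamma g(x)v$, where $v$ is a suitable unit vector and $g$ is the distance to the ray opposite to $v$. It is not differentiable at its fixed point, so the usual asymptotic theory of iterate averaging does not apply. The noise depends on the step-size schedule but not on the averaging weights.

Combining Theorems 1(b) and 2(b) with Proposition 1 gives the answer to our question.

**Corollary 1.** *Let $\gamma\in[1/2,1)$. For all sufficiently large $N$,*
$$\mathcal R_N\asymp\frac{A\,\Lambda(1-\gamma)}{(1-\gamma)^2N}\asymp\frac{A}{(1-\gamma)\,\omega^{-1}(1-\gamma)^2\,N}.$$

### 4.3 Rates for Specific Seminorms

**Corollary 2.** *For $\gamma\in[1/2,1)$ and all sufficiently large $N$, the following hold up to absolute constants.*

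| Seminorm on $\mathbb R^n$ | $\Lambda(\mu)$ | $N\mathcal R_N/A$ |
|---|---|---|
| span, $\frac12(\max_ix_i-\min_ix_i)$, $n\ge3$ | $\log n/\mu$ | $\log n/(1-\gamma)^3$ |
| $\ell_p$, $1\le p\le2$ | $(n/\mu)^{2/p-1}$ | $n^{2/p-1}/(1-\gamma)^{1+2/p}$ |
| $\ell_p$, $2\le p\le\infty$ | $\min\{p,\log n/\mu\}$ | $\min\{p/(1-\gamma)^2,\ \log n/(1-\gamma)^3\}$ |

The first row shows that no argument using only Assumption 1 can improve the span bound of [1], including its logarithm. It does not assert a lower bound for the smaller class of Bellman operators.

For fixed $p\in(1,2)$, the bound of [2] with Euclidean smoothing has order $n^{2/p-1}/(1-\gamma)^3$. The second row improves it by a factor $(1-\gamma)^{2-2/p}$.

**Corollary 3.** *For $\gamma\in[1/2,1)$ and all sufficiently large $N$,*
$$\frac{c}{\mu\,\rho^{-1}(\mu)^2}\le\frac{N\mathcal R_N}{A}\le\frac{C\,n_X}{\mu\,\rho^{-1}(\mu)^2}.$$
*Thus, for a fixed seminorm and as $\gamma\to1$, the quantity $\limsup_NN\mathcal R_N/A$ has order*

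- *$(1-\gamma)^{-2}$ if and only if $\rho(s)=O(s^2)$;*
- *$(1-\gamma)^{-3}$ if and only if the norm of $X$ is not differentiable at some nonzero point;*
- *$(1-\gamma)^{-1-2/p}$ if $\rho(s)$ has order $s^p$ as $s\to0$.*

## 5 Conclusion

Under Assumption 1 with $\gamma\ge1/2$, the best semi-Lyapunov function gives the worst-case large-sample error of SA up to an absolute constant. The converse does not cover data-dependent step sizes, extrapolation with negative weights, or noise restricted to be i.i.d. We also have not determined whether the restriction involving $B$ in Theorem 1 is sharp.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

By John's theorem, $X$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt{n_X}\,|x|$. Orthogonality of martingale increments gives (a), so $\omega$ is finite.

The function $\omega$ is a supremum of the convex functions $s\mapsto\mathbb E\|v+sZ\|-1$, taken over unit vectors and trees of size one. Also $\omega(0)=0$, and $\omega(s)\ge\rho(s)>0$ for $s>0$. Hence $\omega$ is a convex increasing bijection.

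Part (b) follows from $\|Z\|\le1+\|v+Z\|$. The left side of (c) is at most $\|x\|\,\omega(s/\|x\|)$, which is at most $\omega(s)$ by convexity. ∎

### A.2 Proof of Proposition 1

**Part (1): lower bound.** Let $M$ satisfy (3.1) and (3.2). Applying (3.2) along a tree of size $s$ gives $\mathbb EM(v+Z)\le M(v)+Ls^2/2$. For a unit vector $v$, it follows that
$$\mathbb E\|v+Z\|\le\sqrt{(1+\mu)^2+Ls^2}\le1+\mu+Ls^2/2.$$
Take $s=2\omega^{-1}(\mu)$. Convexity gives $\omega(s)\ge2\mu$, so $\mu\le2L\,\omega^{-1}(\mu)^2$.

**Part (2): upper bound.** The inequality $\Lambda(\mu)\le\Lambda(\mu/4)$ is immediate. Put
$$\omega_0=\mu/240,\qquad s=\omega^{-1}(\omega_0),\qquad G=20\omega_0=\mu/12,\qquad L=54G/s^2 .$$
By (3.3), $s\le1$ and $s^2\le3\omega_0$. In particular, $G\ge5s^2$.

**Step 1. Bounding small trees.** We claim that every tree of size $s\|x\|$ satisfies
$$\mathbb E\|x+Z\|^2\le(1+G)\|x\|^2.\tag{A.1}$$
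By homogeneity, assume $\|x\|=1$. Write the Doob decomposition of the submartingale $\|x+Z_k\|$ as $1+S_k+U_k$. Here $S$ is a martingale, $U$ is predictable and nondecreasing, and $S_0=U_0=0$. We have $\mathbb ES_K^2\le\mathbb EQ\le s^2$ and $\mathbb EU_K\le\omega_0$.

Lemma 1(b), applied to the remaining subtree, gives
$$\mathbb E[U_K-U_{k-1}\mid\epsilon_1,\dots,\epsilon_{k-1}]\le\mathbb E[\|Z_K-Z_{k-1}\|\mid\epsilon_1,\dots,\epsilon_{k-1}]\le3.$$
As in Garsia's lemma [12], we use $U_K^2\le2\sum_k(U_k-U_{k-1})(U_K-U_{k-1})$ to obtain $\mathbb EU_K^2\le6\omega_0$. Therefore
$$\mathbb E\|x+Z\|^2=1+2\mathbb EU_K+\mathbb E(S_K+U_K)^2\le1+14\omega_0+2s^2\le1+G.$$

**Step 2. Bounding one arbitrary increment.** Let $\Delta(x,d)=\frac12(\|x+d\|^2+\|x-d\|^2)-\|x\|^2$. We claim that
$$\Delta(x,d)\le G\|x\|^2+21G\|d\|^2/s^2.\tag{A.2}$$
If $\|d\|\le s\|x\|$, this follows from (A.1). If $\|d\|\ge\|x\|/2$, then $\Delta(x,d)\le5\|d\|^2\le G\|d\|^2/s^2$.

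In the remaining case, put $j=\lceil2\|d\|/(s\|x\|)\rceil$, so that $j\le3\|d\|/(s\|x\|)$. Second differences satisfy
$$\Delta(x,d)=\sum_{|i|<j}(j-|i|)\,\Delta(x+id/j,\;d/j).$$
Each point $x+id/j$ has seminorm between $\|x\|/2$ and $3\|x\|/2$, and $\|d/j\|\le s\|x\|/2$. Thus (A.1) applies to every term. The weights sum to $j^2$, so
$$\Delta(x,d)\le\tfrac94j^2G\|x\|^2\le21G\|d\|^2/s^2 .$$

**Step 3. Bounding arbitrary trees.** We prove by induction on the depth that
$$\mathbb E[\|x+Z\|^2-LQ]\le(1+6G)\|x\|^2\quad\text{for all }x.\tag{A.3}$$
Depth zero is trivial. By homogeneity, and by continuity in $x$ for a fixed tree, we may assume $\|x\|=1$.

Let $\nu$ be the first $k$ with $\sum_{i\le k}\|d_i\|^2>s^2$, and let $\mathcal C$ be the event that such a $k$ exists. Off $\mathcal C$, put $\nu=K$. Write
$$x'=x+Z_\nu,\qquad q=\mathbb E\sum_{i\le\nu}\|d_i\|^2,\qquad a=\mathbb E\|x'\|^2-1.$$
Whether the crossing occurs at $k$ is known before $\epsilon_k$ is drawn. Hence the increments strictly before the crossing form a tree of size $s$. Apply (A.1) to this tree and (A.2) to the crossing increment:
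$$a\le(1+G)^2-1+21Gq/s^2\le3G+21Gq/s^2 .$$

Since $\mathbb E\|x'\|\ge1$, we have $\mathbb E(\|x'\|-1)^2\le a$. Also $\mathbb P(\mathcal C)\le q/s^2$. Consequently,
$$\mathbb E[\|x'\|^2\mathbf 1_{\mathcal C}]\le2q/s^2+2a.$$
On $\mathcal C$, apply the induction hypothesis to the subtree after $\nu$. Using $12G\le1$, the left side of (A.3) is at most
$$1+a+6G(2q/s^2+2a)-Lq\;\le\;1+2a+12Gq/s^2-Lq\;\le\;1+6G.$$

**Step 4. Putting together.** The function (3.4) is a supremum of convex functions, so it is convex. The empty tree and (A.3) give
$$\tfrac12\|x\|^2\le M(x)\le\tfrac{1+\mu/2}2\|x\|^2\le\tfrac{(1+\mu/4)^2}2\|x\|^2 .$$
Attach nearly optimal trees for $x+y$ and $x-y$ to a first increment $\pm y$. This shows that
$$\tfrac12\big(M(x+y)+M(x-y)\big)\le M(x)+\tfrac L2\|y\|^2 .$$
Hence $u\mapsto M(x+uy)-\frac L2u^2\|y\|^2$ is concave. Since $M$ is also convex, it is differentiable along every line, and therefore differentiable. The tangent inequality for the concave function is (3.2).

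Finally, concavity of $\omega^{-1}$ gives $s\ge\omega^{-1}(\mu)/240$. Thus $L\le C\mu/\omega^{-1}(\mu)^2$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 1

Take $M$ satisfying (3.1) with $\mu/2$ in place of $\mu$, and (3.2) with constant $L$. Since $\gamma(1+\mu/2)\le1-\mu/2$,
$$M(H(x)-x^*)\le(1-\mu/2)\,M(x-x^*).$$
Write $x^{t+1}-x^*=y+\eta_tw^t$, where $y=(1-\eta_t)(x^t-x^*)+\eta_t(H(x^t)-x^*)$. Bound $M(y)$ by convexity and the effect of the noise by (3.2). With $a_t=\mathbb EM(x^t-x^*)$, we obtain
$$a_{t+1}\le\Big(1-\frac{\mu\eta_t}2+LB\eta_t^2\Big)a_t+\frac{LA\eta_t^2}2\le\Big(1-\frac{\mu\eta_t}4\Big)a_t+\frac{LA\eta_t^2}2.$$
Moreover, $2a_0\le3D^2$ and $\mathbb E\|x^t-x^*\|^2\le2a_t$.

Part (a) follows by summing a geometric series. In part (b), the sequence $b_t=(t+K_0-1)(t+K_0-2)a_t$ satisfies $b_{t+1}\le b_t+32LA/\mu^2$. Summing gives the claim. ∎

### B.2 Proof of Theorem 2

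Here $\mu\le1/2$. Put $s=\omega^{-1}(\mu)$. By (3.3), $s<2$.

**Part (1): a bounded tree.** Choose a unit vector $v$ and a tree of size $s$ with $\mathbb E\|v+Z\|-1\ge\mu/2$. Stop the tree when $\|Z_k\|$ first exceeds $12$.

By Doob's maximal inequality and Lemma 1(b), this happens with probability at most $1/4$. When it happens, $\|v+Z_k\|\ge1$. By Lemma 1(c), the remaining subtree would then have added at most $\mu$ to the conditional expectation of $\|v+Z\|$.

The stopped tree therefore has size $s$ and satisfies
$$\max_k\|Z_k\|\le14,\qquad\mathbb E\|v+Z\|-1\ge\mu/4.\tag{B.1}$$
Fix this tree, and let $K$ be its depth.

**Part (2): the operator.** Choose a linear functional $f$ with $|f(x)|\le\|x\|$ and $f(v)=1$. Define
$$g(x)=\min_{u\ge0}\|x+uv\|,\qquad H(x)=\gamma g(x)v,\qquad x^0=Dv.$$
The function $g$ is convex, positively homogeneous, $1$-Lipschitz in the seminorm, and nondecreasing in the direction $v$. It satisfies $\max\{f(x),0\}\le g(x)\le\|x\|$. In particular, $H$ is a $\gamma$-contraction with $x^*=0$.

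Let $\psi(r,W)=g(rv+W)-r-f(W)$. This function is nonnegative, convex, positively homogeneous and nonincreasing in $r$, and $\psi(1,0)=0$.

For $u\ge0$, the quantity $\|(1+u)v+W\|$ is at least $1+u+f(W)$ and at least $\|v+W\|-u$. Averaging these two bounds gives $\psi(1,W)\ge\frac12(\|v+W\|-1-f(W))$. By (B.1),
$$\mathbb E\psi(1,Z)\ge\mu/8.\tag{B.2}$$

Write $x^t=r_tv+W_t$, where $r_0=D$, $W_0=0$ and
$$\begin{aligned}
W_{t+1}&=(1-\eta_t)W_t+\eta_tw^t,\\
r_{t+1}&=(1-\eta_t)r_t+\gamma\eta_t\,g(r_tv+W_t)\\
&=(1-\mu\eta_t)r_t+\gamma\eta_t\big[f(W_t)+\psi(r_t,W_t)\big].
\end{aligned}\tag{B.3}$$
Set $m_t=\mathbb Er_t=f(\mathbb Ex^t)$. We use three consequences of (B.3).

- **(P1)** $0\le r_{t+1}\le r_t+\eta_t\|W_t\|$.
- **(P2)** $m_{t+1}\ge(1-\mu\eta_t)m_t$.
- **(P3)** For $a<b$, the value $r_b$ is a convex function of $(r_a,W_a,w^a,\dots,w^{b-1})$, and it is nondecreasing in $r_a$.

Property (P3) follows by induction. The update of $W$ is linear, and the update of $r$ is jointly convex and nondecreasing in $r$.

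**Part (3): the noise.** Discard zero step sizes, since they do not change the iterate. For a parameter $n_0>0$, put
$$\kappa=192,\qquad\theta=\frac1{84\kappa},\qquad\bar\eta=\frac\theta{2K},\qquad R^2=\frac{A\theta^2}{48\kappa^2s^2n_0}.$$
Assume that $n_0$ is large enough for
$$R\le\min\{D,\ \bar\eta\,\theta\sqrt A/16\}.\tag{B.4}$$

Call the sum of the step sizes in a time interval its *mass*. Cut time into consecutive shortest intervals of mass at least $\theta$. Group these in pairs, called *rounds*. Each round consists of a *loading* interval $[a,a')$ followed by a *waiting* interval $[a',b)$.

A round is

- *coarse* if some loading step size exceeds $\bar\eta$;
- *slow* if it is not coarse and has more than $n_0$ loading steps;
- *regular* otherwise.

Let $\zeta_0,\zeta_1,\dots$ be independent uniform signs. The noise in a round will depend only on the signs with indices in that round. It is zero wherever it is not specified below, including in slow rounds and in an incomplete final round.

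**Step 1. Embedding the tree in a regular round.** The loading mass lies in $[\theta,2\theta]$. For loading times $j$, put
$$h_j=\eta_j\prod_{j<i<a'}(1-\eta_i)\in[\eta_j/2,\eta_j].$$
We generate $\epsilon_1,\dots,\epsilon_K$ successively. Given the earlier signs, let $I_k$ be the shortest nonempty run of the next unused loading times such that
$$A\sum_{j\in I_k}h_j^2\ge3\kappa^2R^2\|d_k\|^2.$$
Let $\xi_k=\sum_{j\in I_k}h_j\zeta_j$, and let $\alpha_k$ be the mean of $|\xi_k|$ for this fixed set $I_k$. Define
$$w^j=\zeta_j\,\kappa Rd_k/\alpha_k\quad(j\in I_k),\qquad\epsilon_k=\operatorname{sign}\xi_k,$$
with ties resolved by $\zeta_{\min I_k}$. Khintchine's inequality gives $\alpha_k^2\ge\frac13\sum_{j\in I_k}h_j^2$. Hence $\|w^j\|^2\le A$. Each $w^j$ is a fresh sign times a predictable vector, so it is a martingale difference.

The loading times cannot run out. If they did, at most $K-1$ runs would be complete. Remove the last time of each complete run. By minimality of the runs, the remaining loading times would satisfy
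$$\sum h_j^2\le3\kappa^2R^2s^2/A=\theta^2/(16n_0).$$
But these times have mass greater than $\theta-K\bar\eta=\theta/2$, and there are at most $n_0$ of them. Cauchy–Schwarz then gives $\sum h_j^2>\theta^2/(16n_0)$, a contradiction.

Given the earlier signs, $\epsilon_k$ is an odd nondecreasing function of $(\zeta_j)_{j\in I_k}$. Thus $\epsilon=(\epsilon_1,\dots,\epsilon_K)$ is uniform. Moreover, for $j\in I_k$ we have $\mathbb E[\zeta_j\mid\epsilon]=\epsilon_kp_j$, where $p_j\ge0$ and $\sum_{j\in I_k}h_jp_j=\alpha_k$.

Put $\bar w^j=\mathbb E[w^j\mid\epsilon]$. The partial sums of $h_j\bar w^j$ therefore move along the polygonal path through $0,\kappa RZ_1,\dots,\kappa RZ_K$, and end at $\kappa RZ$.

**Step 2. Bounding a regular round.** We claim that
$$m_b\ge\min\{m_a,R\}.\tag{B.5}$$
Run (B.3) from $(\bar r_a,\bar W_a)=(\min\{m_a,R\},0)$ with noise $\bar w$. The pair $(r_a,W_a)$ is independent of $\epsilon$ and has mean $(m_a,0)$. By (P3) and conditional Jensen, $m_b\ge\mathbb E\bar r_b$.

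At a loading time, $\bar W_t$ is one of the partial sums in Step 1 divided by $\prod_{t\le i<a'}(1-\eta_i)\ge1/2$. At a waiting time, $\bar W_t=c_t\kappa RZ$ for a deterministic $c_t\in[1/2,1]$. By (B.1), $\|\bar W_t\|\le28\kappa R$ throughout the round.

The mass of $[a,t)$ is at most $3\theta$ for $t<b$. So (P1) gives $\bar r_t\le R+84\theta\kappa R=2R$ for $t<b$.

At a waiting time, monotonicity, homogeneity and convexity of $\psi$ yield
$$\psi(\bar r_t,\bar W_t)\ge2R\,\psi(1,c_t\kappa Z/2)\ge\frac{\kappa R}2\,\psi(1,Z).$$
Let $\Theta\ge\theta$ be the waiting mass. Sum (B.3), using $\mathbb Ef(\bar W_t)=0$, $\gamma\ge1/2$ and (B.2):
$$\mathbb E\bar r_b-\bar r_a\ge-2\mu R(2\theta+\Theta)+\frac{\kappa\mu R\,\Theta}{32}\ge0.$$
This proves (B.5).

**Step 3. Bounding a coarse round.** Let $j$ be the last loading time with $\eta_j>\bar\eta$, and set $w^j=\zeta_j\sqrt A\,v$. By (P3) and Jensen conditional on $\zeta_j$, we have $m_b\ge\mathbb E\bar r_b$, where the barred recursion now starts from $(0,0)$ and uses this noise.

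Suppose that $\zeta_j=1$. The mass strictly between $j$ and any waiting time is at most $3\theta$. Hence, at every waiting time,
$$g(\bar r_tv+\bar W_t)\ge f(\bar W_t)\ge\bar\eta\sqrt A/2.$$
It follows that
$$\bar r_b\ge\gamma(1-e^{-\theta})\,\bar\eta\sqrt A/2\ge\bar\eta\,\theta\sqrt A/8.$$
If $\zeta_j=-1$, we still have $\bar r_b\ge0$. By (B.4), $m_b\ge R$, so (B.5) holds for coarse rounds too.

**Part (4): putting together.** Every round, complete or not, has mass at most $3$. By (P2) and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$, any part of a round multiplies $m_t$ by at least $e^{-6\mu}$.

Initially $m_0=D\ge R$. Let $J_t$ be the number of slow rounds completed by time $t$. Then (B.5) gives
$$m_t\ge R\,e^{-6\mu(1+J_t)}.$$

For (a), take $n_0=1/\eta$. When $\eta$ is small enough, (B.4) holds and every round is regular. Thus $m_t\ge e^{-3}R$ for all $t$.

For (b), take $n_0=\mu N$. When $N$ is large enough, (B.4) holds. Each slow round uses more than $\mu N$ steps, so $J_t\le1/\mu$. Thus $m_t\ge e^{-9}R$ for all $t\le N$.

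In either case, every average under consideration satisfies $\|\mathbb E\bar x\|\ge f(\mathbb E\bar x)\ge e^{-9}R$. Finally, Proposition 1 gives $R^2\ge cA\Lambda(\mu)/(\mu n_0)$. Substituting the two values of $n_0$ proves both claims. ∎

### B.3 Proof of Corollary 2

By Proposition 1 and Corollary 1, it suffices to estimate $\omega^{-1}(\mu)$ or $\Lambda(\mu)$. If a tree has size $s$ in $\ell_\infty$, the Azuma–Hoeffding exponential moment bound gives
$$\mathbb E\|Z\|_\infty\le s\sqrt{2\log(2n)}.\tag{B.6}$$

**Part (1): the span seminorm.** Represent each increment by a vector whose $\ell_\infty$ norm equals its seminorm. Then (B.6) gives $\omega(s)\le s\sqrt{2\log(2n)}$.

For the reverse bound, let $k=\lfloor\log_2(n-1)\rfloor$ and $v=(1,\dots,1,-1)$. Index $2^k$ of the first $n-1$ coordinates by $\sigma\in\{\pm1\}^k$. For $i\le k$, put $d_i(\sigma)=s\sigma_i/\sqrt k$, with zeros in the other coordinates. The coordinate $\sigma=\epsilon$ and the last coordinate show that $\|v+Z\|\ge1+s\sqrt k/2$. Hence $\omega^{-1}(\mu)\asymp\mu/\sqrt{\log n}$.

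**Part (2): $1\le p\le2$.** For a tree of size $s$, let $\tau_i^2$ be the variance of the $i$th coordinate of $Z$. Since $\|\cdot\|_2\le\|\cdot\|_p$, we have $\sum_i\tau_i^2\le s^2$. For a unit vector $v$, Jensen's and Hölder's inequalities give
$$\mathbb E\|v+Z\|_p^p\le\sum_i(v_i^2+\tau_i^2)^{p/2}\le1+\sum_i\tau_i^p\le1+n^{1-p/2}s^p.$$
Conversely, take $v=e_1$ and $d_i=se_{i+1}/\sqrt{n-1}$ for $i<n$, where $e_i$ are the coordinate vectors. Then $\|v+Z\|_p^p=1+(n-1)^{1-p/2}s^p$. Therefore $\omega^{-1}(\mu)^2\asymp\mu^{2/p}n^{1-2/p}$.

**Part (3): $2\le p\le\infty$.** For finite $p$, the function $\frac12\|x\|_p^2$ is $(p-1)$-smooth in $\ell_p$ [13, Chapter 5]. So $\Lambda(\mu)\le p-1$. If $p\ge\log n$, then $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$, and (B.6) gives $\Lambda(\mu)\le C\log n/\mu$. Together these prove the upper bound.

For the lower bound, index $2^k\le n$ coordinates by $\sigma\in\{\pm1\}^k$. Put
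$$v(\sigma)=2^{-k/p},\qquad d_i(\sigma)=2^{-k/p}s\sigma_i/\sqrt k\quad(i\le k),$$
with zeros in the other coordinates.

If $p\mu\ge1$, choose $k=\lfloor\min\{p\mu,\log_2n\}\rfloor$ and $s=3\mu/\sqrt k$. The coordinate $\sigma=\epsilon$ gives
$$\|v+Z\|_p\ge2^{-\mu}(1+3\mu)\ge1+\mu.$$
Thus $\Lambda(\mu)\ge k/(18\mu)$.

If $p\mu<1$, choose $k=1$ and $s^2=16\mu/p$. Using $(1+s)^p\ge1+ps+p(p-1)s^2/2$ and $|1-s|^p\ge1-ps$, we get
$$\|v+Z\|_p^p\ge1+p^2s^2/8=1+2p\mu\ge(1+\mu)^p.$$
Thus $\Lambda(\mu)\ge p/32$. ∎

### B.4 Proof of Corollary 3

Let $v$ be a unit vector with norming functional $f$, and put $\chi(z)=\|v+z\|-1-f(z)\ge0$. Then
$$\chi(z)\le\chi(z)+\chi(-z)\le2\rho(\|z\|).$$
For $u=\sqrt{n_X}\,s$, (3.3) gives $\rho(\|z\|)\le\rho(u)(1+C\|z\|^2/u^2)$. By Lemma 1(a), every tree of size $s$ therefore satisfies
$$\mathbb E\|v+Z\|-1=\mathbb E\chi(Z)\le C\rho(u).$$
Convexity of $\rho$ now yields $\rho(s)\le\omega(s)\le\rho(C\sqrt{n_X}\,s)$. Inverting these inequalities and applying Corollary 1 proves the two-sided bound.

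The three consequences follow by substitution. For the second, recall that $\rho(s)/s$ is nondecreasing. In finite dimension, it tends to zero as $s\to0$ exactly when the norm is differentiable away from the origin. ∎
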